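# When fuzzy partitions stabilise the selection of noise: a sharp threshold for three-term fuzzy mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy mutual information has been observed to select features more stably than its crisp version, and the gain has been attributed to lower chance scores. We ask whether a gain remains when there is no signal to find. We consider two classes, a fixed partition with linearly independent memberships, and independent, identically distributed irrelevant features. The top fraction $\alpha$ is selected on each of two overlapping subsamples, and the numbers of observations and features tend to infinity. We give an exact formula for the limiting Kuncheva index, which depends on the partition only through the ratios of certain eigenvalues. For three terms and $\alpha\le e^{-2}\approx0.135$, every non-crisp partition in which Low and High do not overlap is strictly more stable than every crisp one, for every partial overlap of the subsamples. The constant $e^{-2}$ is sharp. For any number of terms and $\alpha\le e^{-3}$, stability increases strictly with each ratio of consecutive eigenvalues. Geometrically, the disc is the least noise stable centred ellipse of any given Gaussian measure of at least $1-e^{-2}$.

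**Keywords:** Fuzzy partition; Feature selection; Stability; Fuzzy mutual information; Gaussian noise stability; Quadratic form

## 1 Introduction

A feature selector is called stable if it returns similar sets on different subsamples of the data. Rajbongshi, Sathiyaseelan and Khan [1] found that scores computed on a fuzzy Low/Medium/High partition are more stable than the same scores on crisp intervals. Their explanation is that fuzziness lowers the chance scores of irrelevant features, which then displace relevant features less often.

This explanation needs relevant features, since lowering all scores by a common factor changes no ranking. Does fuzziness still stabilise the selection when the features are pure noise? If it does, a fuzzy score can look more reliable when all it does is repeat the same mistakes.

We answer this for fuzzy mutual information, in the limit of many observations and many independent, identically distributed noise features (Section 3). Let $\alpha$ be the fraction of features selected, and let $\rho\in(0,1)$ be the fraction of each subsample that it shares with the other. The contributions are as follows.

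1. *An exact formula* (Theorem 1). The limiting stability is determined by the ratio of the overshoot to the undershoot of two independent chance scores at the selection cut-off.
2. *A sharp threshold for three terms* (Theorem 2 and Corollary 1). If $\alpha\le e^{-2}$, any amount of fuzziness in a Low/Medium/High partition raises stability, for every $\rho$. This fails for each larger $\alpha$.
3. *Any number of terms* (Theorem 3). If $\alpha\le e^{-3}$, no partition is less stable than a crisp one with as many terms, and stability is monotone in the eigenvalue ratios.
4. *A reversal* (Theorem 4). For nearly crisp partitions, an explicit criterion gives the sign of the effect. With three terms and $\alpha>e^{-3/2}\approx0.223$, slight fuzziness lowers stability.

Section 2 reviews related work and Section 3 defines the setting. Section 4 contains the main results, Section 5 discusses limitations, and Section 6 concludes. Auxiliary proofs are in Appendix A.

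## 2 Related work

*Fuzzy scores and stability.* The analysis in [1] gives the mean of the limiting chance score, and its evidence on stability is experimental. We use the stability index of Kuncheva [2]; see [3] for its properties. Overlap between subsamples is known to inflate measured stability [4]. Our question is how this inflation depends on the partition.

*Gaussian noise stability.* The noise stability of a set is the probability that two $\rho$-correlated standard Gaussian vectors both fall in it. Our problem reduces to comparing centred ellipsoids of equal Gaussian measure. The closest work is that of Heilman [5]. He showed that, for small $\rho$, a ball in $\mathbb R^d$ ceases to be a local maximiser among symmetric sets when its squared radius exceeds $d+2$, and he gave a numerical example of an ellipse that beats the disc. For Gaussian perimeter, which corresponds to $\rho\to1$, La Manna [6] found the threshold $d+1$. These two constants reappear in Theorem 4. Barchiesi and Julin [7] and Milman [8] identified the symmetric sets of least perimeter, for measure close to one and in the plane respectively. These results are either local or concern the most stable set. Theorems 2 and 3 identify the least stable ellipsoid and give monotonicity at every eccentricity and every $\rho$.

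*Quadratic forms.* Bock et al. [9] and Székely and Bakirov [10] compared the tails of a single weighted $\chi^2$ variable as its weights vary. We borrow their device of expressing derivatives through added $\chi^2_2$ variables, and Lemma 2(a) is a special case of the inequalities in [9]. The contour in the proof of Lemma 1 is a curve of the type studied by Biane [11].

## 3 Setting and the stability index

Let $X$ have law $P$, and let $\mu_1,\dots,\mu_T:\mathbb R\to[0,1]$ be a fixed strong fuzzy partition, so that $\sum_t\mu_t=1$. Throughout, $T\ge3$, $d=T-1$, and the $\mu_t$ are linearly independent in $L^2(P)$. Put $m_t=\mathrm E\mu_t(X)$. The partition is crisp if every $\mu_t(X)\in\{0,1\}$ almost surely.

**Definition 1 (spectrum).** The spectrum $\lambda_1\ge\dots\ge\lambda_d>0$ consists of the positive eigenvalues of the matrix
$$\Sigma_{tu}=\operatorname{Cov}(\mu_t(X),\mu_u(X))/\sqrt{m_tm_u}.$$
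It is flat if $\lambda_1=\lambda_d$.

**Proposition 1 (flat spectra).** *A crisp partition has spectrum $(1,\dots,1)$. If $\mu_t\mu_u=0$ for some $t\ne u$ and the spectrum is flat, then the partition is crisp.*

As in [1], a feature is scored on $N$ observations by the mutual information $\hat I$ of the table $\frac1N\sum_{i:Y_i=c}\mu_t(X_i)$, where $c\in\{0,1\}$ is the class.

**Definition 2 (noise regime).** Two subsamples each contain $n_c$ observations of class $c$, of which $(\rho+o(1))n_c$ are common to both. Here $N=n_0+n_1\to\infty$ and $n_1/N$ converges in $(0,1)$. There are $p\to\infty$ features. Apart from $o(p)$ arbitrary features, all feature values are independent with law $P$. Each subsample selects the $k$ features with the largest $\hat I$, where $k/p\to\alpha$. We assume $\alpha,\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$.

Two random stratified halves of a dataset correspond to $\rho=1/2$. If the two selected sets have $r$ features in common, their Kuncheva index is $(rp-k^2)/(k(p-k))$.

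Let $G,Z$ be independent standard Gaussian vectors in $\mathbb R^d$, and set
$$Q=\sum_j\lambda_jG_j^2,\qquad Q'=\sum_j\lambda_j(\rho G_j+\sigma Z_j)^2 .$$
Let $f$ be the density of $Q$, and define the cut-off $q$ by $\Pr(Q>q)=\alpha$.

**Proposition 2 (limiting stability).** *In the noise regime, the Kuncheva index converges in probability to*
$$K(\lambda)=\frac{J(\lambda)-\alpha^2}{\alpha(1-\alpha)},\qquad J(\lambda)=\Pr(Q>q,\ Q'>q).$$

All crisp partitions with $T$ terms therefore have the same stability $K_0=K(1,\dots,1)$. The chance level in [1, Theorem 3(b)] is $\frac12\sum_j\lambda_j$, whereas $K$ depends only on the ratios $\lambda_j/\lambda_{j+1}$. For example, diluting a crisp partition to $(1-\varepsilon)\mu_t+\varepsilon m_t$ multiplies the chance level by $(1-\varepsilon)^2$ and leaves $K$ unchanged.

We write $I_\nu$ for the modified Bessel functions and use the bounds of Amos [12]: for $\nu\ge0$ and $z>0$,
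$$\frac{z}{\nu+1+\sqrt{z^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(z)}{I_\nu(z)}\le\frac{z}{\nu+\frac12+\sqrt{z^2+(\nu+\frac12)^2}}.\tag{1}$$
The symbol $\propto$ means equality up to a positive factor.

## 4 Stability without signal

### 4.1 The overshoot–undershoot identity

**Theorem 1 (exact stability).** *Let $U$ have the law of $Q-q$ given $Q>q$. Let $V$ be independent of $U$, with the law of $q-Q$ given $Q<q$. Then*
$$K(\lambda)=\frac2\pi\,\mathrm E\arccos\min\Big\{1,\ \sigma\,\frac{U+V}{2\sqrt{UV}}\Big\}.$$
*In particular, $0<K(\lambda)<\frac2\pi\arcsin\rho$.*

*Proof.* Put $Q(a)=\sum_j\lambda_j(G_j\cos a+Z_j\sin a)^2$. This has the form $q+t+r\cos(2a-\Theta)$ with $r>0$ almost surely. Rotating all pairs $(G_j,Z_j)$ by the same angle shows that $\Theta$ is uniform and independent of $(t,r)$.

Let $\zeta=\min\{1,|t|/r\}$. Given $(t,r)$, the event $Q(0)>q$ is an arc of values of $\Theta$, and the shorter of this arc and its complement has length $2\arccos\zeta$. The event $Q(\beta)>q$ is the same arc turned by $2\beta$. Hence, for $0\le\beta\le\pi/2$,
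$$\Pr(Q(0)>q\ge Q(\beta))=\tfrac1\pi\mathrm E\min\{\beta,\arccos\zeta\}.$$
The left side equals $\alpha-J$ at $\beta=\arccos\rho$ and $\alpha-\alpha^2$ at $\beta=\pi/2$. Subtracting gives
$$J-\alpha^2=\tfrac1\pi\mathrm E(\arccos\zeta-\arccos\rho)_+.$$

Define $H(y)=0$ for $y\ge\rho$, and for $0\le y<\rho$ put
$$H(y)=\arccos\frac{\sigma}{\sqrt{1-y^2}}=\int_y^\rho\frac{x}{\sqrt{x^2-y^2}}\,\frac{dx}{\sqrt{1-x^2}}.$$
Let $B=\zeta/|\cos\Theta|$. For fixed $\zeta<x$, the substitution $z=x\sin\Theta$ gives
$$\mathrm E_\Theta\frac{x\,\mathbf 1\{B<x\}}{\sqrt{x^2-B^2}}=\frac2\pi\int_0^{\sqrt{x^2-\zeta^2}}\frac{dz}{\sqrt{x^2-\zeta^2-z^2}}=1.$$
So $\mathrm E_\Theta H(B)=(\arccos\zeta-\arccos\rho)_+$, and $J-\alpha^2=\mathrm EH(B)/\pi$.

Finally, the independent variables $Q(0)$ and $Q(\pi/2)$ equal $q+t\pm r\cos\Theta$. They lie on opposite sides of $q$ exactly when $B<1$, which has probability $2\alpha(1-\alpha)$. On this event $B=|U-V|/(U+V)$, so $\sqrt{1-B^2}=2\sqrt{UV}/(U+V)$. The bounds follow because $U/V$ has a positive density on $(0,\infty)$. □

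The index is thus positive on pure noise despite its correction for chance. Theorem 1 gives this baseline from the law of a single chance score.

### 4.2 Changing one eigenvalue ratio

Put $W_j=\sum_{i\le j}\lambda_iG_i^2$ and $u(x)=\Pr(Q'>q\mid G=x)$. Multiplying $\lambda_1,\dots,\lambda_j$ by $e^\tau$ changes only the ratio $\lambda_j/\lambda_{j+1}$. For smooth bounded $\varphi$, differentiation in polar coordinates gives, at $\tau=0$,
$$\frac{d}{d\tau}\mathrm E[\varphi(G)\mathbf 1\{Q>q\}]=f(q)\,\mathrm E\Big[\varphi(G)\Big(W_j-\frac{dq}{d\tau}\Big)\,\Big|\,Q=q\Big].$$
Since $\alpha$ is fixed, the choice $\varphi=1$ gives $dq/d\tau=\mathrm E[W_j\mid Q=q]$. The two events defining $J$ contribute equally to its derivative, so $\varphi=u$ gives
$$\frac{dJ}{d\tau}=2f(q)\operatorname{Cov}(u(G),W_j\mid Q=q).\tag{2}$$

The sign of this covariance depends on how far the cut-off lies in the tail. The next two lemmas control this.

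**Lemma 1 (decrease beyond the mean).** *Let $R=\sum_{i=1}^n\ell_i(Z_i+a_i)^2$, with $n\ge5$, $\ell_i>0$, $a_i\in\mathbb R$ and independent standard normal $Z_i$. The density of $R$ has a strictly negative derivative at every $x\ge\mathrm ER$.*

**Lemma 2 (position of the cut-off).**

*(a) If $d=2$ and $\alpha\le e^{-2}$, then $q\ge2(\lambda_1+\lambda_2)$.*

*(b) If $d\ge2$ and $\alpha\le e^{-3}$, then $q\ge\sum_j\lambda_j+2\lambda_1+2\lambda_2$.*

### 4.3 Three terms

**Theorem 2 (three terms).** *Let $T=3$ and $\alpha\le e^{-2}$. For every $\rho\in(0,1)$, $K$ is a strictly increasing function of $\lambda_1/\lambda_2\in[1,\infty)$.*

The proof writes (2) as an integral of
$$F(y,v)=\frac{\exp(-2v-ye^{-v}/2)-\exp(2v-ye^{v}/2)}{\sinh v}$$
and then separates the two variables by an elementary inequality.

**Lemma 3 (separation).** *Let $F_0(y)=(y-4)e^{-3y/4}$, and let $C$ be the decreasing function $C(v)=\max\{e^{3-2\cosh v},e^{3/2+v-e^v}\}$. For $y\ge2$ and $v>0$ we have $F(y,v)\ge C(v)F_0(y)$, strictly at $y=4$.*

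*Proof of Theorem 2.* Let $\lambda_1>\lambda_2$, and put $a^2=q/\lambda_1$ and $b^2=q/\lambda_2$. Parametrise the ellipse $\{Q=q\}$ by $x(\theta)=(a\cos\theta,b\sin\theta)$, and write
$$y(\theta)=|x(\theta)|^2=c-2\kappa\cos2\theta,\qquad c=\frac{a^2+b^2}2,\quad\kappa=\frac{b^2-a^2}4>0.$$
Lemma 2(a) says that $a^{-2}+b^{-2}\le\frac12$. Hence $a^2>2$ and $(a^2-2)(b^2-2)\ge4$, that is,
$$y(\theta)>2,\qquad c\ge2+2\sqrt{1+\kappa^2}.\tag{3}$$
If a standard Gaussian vector is written as $r\,x(\theta)$, then $(r,\theta)$ has density $\frac{ab}{2\pi}re^{-r^2y(\theta)/2}$.

*Step 1: the covariance as a mixture.* Given $Q=q$, we have $G=x(\theta)$, where $\theta$ has density proportional to $e^{\kappa\cos2\theta}$. Also $W_1=q\cos^2\theta$. Write $u(\theta)=u(x(\theta))$. By (2), we must prove
$$\int_0^{2\pi}u(\theta)\,\big(I_0(\kappa)\cos2\theta-I_1(\kappa)\big)e^{\kappa\cos2\theta}\,d\theta>0.$$
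The function $E=e^{t\cos2\theta}$ satisfies $\partial_\theta(E\sin2\theta)=2[\partial_t(t\,\partial_tE)-tE]$. Since $(tI_0')'=tI_0$ and $I_0'=I_1$, it follows that
$$\frac d{d\theta}\int_0^\kappa I_0(t)\,e^{t\cos2\theta}\sin2\theta\,dt=2\kappa\big(I_0(\kappa)\cos2\theta-I_1(\kappa)\big)e^{\kappa\cos2\theta}.$$
After integrating by parts in $\theta$, it suffices to show that, for every $t>0$,
$$A_t=-\int_0^{2\pi}u'(\theta)\,e^{t\cos2\theta}\sin2\theta\,d\theta>0.$$

*Step 2: an integral for $A_t$.* Write $Z=r\,x(\chi)$ and $\delta=\chi-\theta$, and define $s=s(\delta)$ by $\sinh s=(\rho/\sigma)\cos\delta$. The point $\rho x(\theta)+\sigma Z$ lies outside the ellipse exactly when $r^2+2r\sinh s>1$, that is, when $r>e^{-s}$. Therefore
$$u(\theta)=\frac{ab}{2\pi}\int_0^{2\pi}\frac{e^{-y(\chi)e^{-2s}/2}}{y(\chi)}\,d\chi,\qquad u'(\theta)\propto\int_0^{2\pi}e^{-2s-y(\chi)e^{-2s}/2}\,\frac{\sin\delta}{\cosh s}\,d\chi.$$

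Use $(\chi,\delta)$ as the variables in $A_t$. At fixed $\delta$ we have $-e^{t\cos2\theta}\sin2\theta=\frac1{2t}\partial_\chi e^{t\cos(2\chi-2\delta)}$. Integrate by parts in $\chi$, using $y'(\chi)=4\kappa\sin2\chi$ and $\sin\delta/\cosh s=(\rho/\sigma)\sin2\delta/\sinh2s$. This gives
$$A_t\propto\int_0^{2\pi}\!\!\int_0^{2\pi}e^{t\cos(2\chi-2\delta)}\sin2\chi\,\sin2\delta\ \frac{e^{-4s-y(\chi)e^{-2s}/2}}{\sinh2s}\,d\chi\,d\delta.$$

Replacing $\delta$ by $\delta+\pi$ changes only the sign of $s$. Adding the two contributions turns the last fraction into $F(y(\chi),2s)$, with $|\delta|<\pi/2$. Put $\phi=2\chi$ and $\psi=2\delta$, and combine positive and negative angles:
$$A_t\propto\int_0^\pi\!\!\int_0^\pi M(\phi,\psi)\sin\phi\,\sin\psi\ F\big(c-2\kappa\cos\phi,\ 2s(\psi/2)\big)\,d\phi\,d\psi.\tag{4}$$
Here $M(\phi,\psi)=e^{t\cos(\phi-\psi)}-e^{t\cos(\phi+\psi)}$ is positive on $(0,\pi)^2$.

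*Step 3: a monotone weight.* The function $g(\psi)=C(2s(\psi/2))$ is positive and increasing on $(0,\pi)$. By (3) and Lemma 3, the integral in (4) is at least
$$\int_0^\pi L(\phi)\,F_0(c-2\kappa\cos\phi)\sin^2\phi\,d\phi,\qquad L(\phi)=\frac1{\sin\phi}\int_0^\pi M(\phi,\psi)g(\psi)\sin\psi\,d\psi.\tag{5}$$

We claim that $L$ is nondecreasing. Let $e,\xi$ be unit vectors in $\mathbb R^4$ at angle $\phi$. Polar coordinates about $\xi$ give
$$\int_{S^3}e^{t\langle\omega,e\rangle}g(\angle(\omega,\xi))\,d\omega=2\pi\int_0^\pi\!\!\int_{-1}^1e^{t(\cos\phi\cos\psi+z\sin\phi\sin\psi)}g(\psi)\sin^2\psi\,dz\,d\psi=\frac{2\pi}tL(\phi).$$
Let $\xi'$ make an angle $\phi'>\phi$ with $e$, and let $\omega\mapsto\omega^*$ be the reflection exchanging $\xi$ and $\xi'$. The hemisphere $\Omega$ of points nearer to $\xi$ contains $e$, and
$$L(\phi')-L(\phi)\propto\int_\Omega\big(e^{t\langle\omega,e\rangle}-e^{t\langle\omega^*,e\rangle}\big)\big(g(\angle(\omega,\xi'))-g(\angle(\omega,\xi))\big)\,d\omega.$$
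Both factors are nonnegative on $\Omega$, which proves the claim.

*Step 4: the sign.* If $a^2\ge4$, the integrand of (5) is positive and we are done. Otherwise $a^2<4<b^2$ by (3). Then $F_0(c-2\kappa\cos\phi)$ changes sign once, from negative to positive, at some $\phi_0\in(0,\pi)$. The passage from (4) to (5) is strict, because Lemma 3 is strict at $y=4$. By Step 3, the integral (5) is at least
$$L(\phi_0)\int_0^\pi F_0(c-2\kappa\cos\phi)\sin^2\phi\,d\phi\ \propto\ c-4-2\kappa\,\frac{I_2(3\kappa/2)}{I_1(3\kappa/2)}.$$
Here we used $\int_0^\pi e^{z\cos\phi}\sin^2\phi\,d\phi=\pi I_1(z)/z$ and its derivative $\pi I_2(z)/z$. By (1), the Bessel ratio is at most $(\sqrt{1+\kappa^2}-1)/\kappa$. The last expression is therefore at least $c-2-2\sqrt{1+\kappa^2}$, which is nonnegative by (3). Hence $A_t>0$. □

### 4.4 Any number of terms

**Theorem 3 (any number of terms).** *Let $T\ge3$ and $\alpha\le e^{-3}$. For every $\rho\in(0,1)$, $K$ is strictly increasing in each ratio $\lambda_j/\lambda_{j+1}$ when the other ratios are fixed. In particular $K(\lambda)\ge K_0$, with equality only for flat spectra.*

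The proof needs a positive dependence property of the partial sums.

**Lemma 4 (association).** *Given $Q=q$, any two bounded coordinatewise nondecreasing functions of $(W_1,\dots,W_{d-1})$ have nonnegative covariance.*

*Proof of Theorem 3.* Put $w_i=\lambda_ix_i^2$ and $\ell_i=\sigma^2\lambda_i$. Given $G=x$, the variable $Q'$ has Laplace transform
$$\mathcal L(z)=\prod_i(1+2\ell_iz)^{-1/2}\exp\Big(-\frac{\rho^2w_iz}{1+2\ell_iz}\Big).$$
So $u$ is a smooth function of $w$. As a function of the threshold, $u$ has transform $(1-\mathcal L)/z$, and $\partial u/\partial w_i$ has transform $\rho^2\mathcal L/(1+2\ell_iz)$.

Let $f_{i,w}$ be the density with transform $\mathcal L/[(1+2\ell_iz)(1+2\ell_{i+1}z)]$. It is the density, given $G=x$, of $Q'$ plus independent variables $\ell_i\chi^2_2$ and $\ell_{i+1}\chi^2_2$. On the simplex $\sum_iw_i=q$, take the partial sums $W_1,\dots,W_{d-1}$ as coordinates. Subtracting two transforms gives
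$$\frac{\partial u}{\partial W_i}=\frac{\partial u}{\partial w_i}-\frac{\partial u}{\partial w_{i+1}}=-2\rho^2\sigma^2(\lambda_i-\lambda_{i+1})\,f_{i,w}'(q).\tag{6}$$

The density $f_{i,w}$ is of the form in Lemma 1, with $n=d+4$. By Lemma 2(b), its mean satisfies
$$\rho^2q+\sigma^2\Big(\sum_l\lambda_l+2\lambda_i+2\lambda_{i+1}\Big)\le q.$$
Hence $f'_{i,w}(q)<0$ throughout the simplex, and all the derivatives in (6) are nonnegative.

Suppose $\lambda_j>\lambda_{j+1}$. By compactness, $\partial u/\partial W_j\ge\eta$ for some $\eta>0$. The simplex is convex, so $u-\eta W_j$ is coordinatewise nondecreasing on it. Lemma 4 gives
$$\operatorname{Cov}(u,W_j\mid Q=q)\ge\eta\operatorname{Var}(W_j\mid Q=q)>0,$$
and (2) completes the proof. □

### 4.5 Reversal and sharpness

**Theorem 4 (nearly flat spectra).** *Let $T\ge3$ and $\alpha,\rho\in(0,1)$. Define $q_0$ by $\Pr(\chi^2_d>q_0)=\alpha$, and put*
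$$\Delta=\frac{I_{d/2+1}(\rho q_0/\sigma^2)}{I_{d/2}(\rho q_0/\sigma^2)}-\rho.$$

*(a) If $\Delta\ne0$, there is an $\eta>0$ such that $K(\lambda)-K_0$ has the sign of $\Delta$ whenever $1<\lambda_1/\lambda_d<1+\eta$.*

*(b) If $q_0>d+2$, then $\Delta>0$ for all $\rho$. If $q_0<d+1$, then $\Delta<0$ for all $\rho$. If $q_0<d+2$, then $\Delta<0$ for all sufficiently small $\rho$.*

*Proof.* (a) At $\lambda=(1,\dots,1)$, the density $f_{i,w}$ is a scaled noncentral $\chi^2_{d+4}$ density, the same for all $w$ in the simplex:
$$f_{i,w}(x)\propto e^{-x/(2\sigma^2)}z^\nu I_\nu(z),\qquad z=\rho\sqrt{q_0x}/\sigma^2,\quad\nu=d/2+1.$$
Since $(z^\nu I_\nu)'=z^\nu I_{\nu-1}$, its logarithmic derivative at $q_0$ is $(\rho I_{\nu-1}/I_\nu-1)/(2\sigma^2)$. This has the sign of $-\Delta$.

By continuity and compactness, $f'_{i,w}(q)$ keeps this sign for all $i$ and $w$ when $\lambda$ is near $(1,\dots,1)$. Apply the argument following (6) to $u$ if $\Delta>0$, and to $-u$ if $\Delta<0$. Raising the ratios one at a time from $1$ gives the claim.

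(b) The function $z/(a+\sqrt{z^2+a^2})$ increases in $z$ and equals $\rho$ at $z=2a\rho/\sigma^2$. The first two statements thus follow from (1). The third follows from $\Delta/\rho\to q_0/(d+2)-1$ as $\rho\to0$. □

Call a three-term partition *Low/Medium/High* if $\mu_1\mu_3=0$.

**Corollary 1 (sharp threshold).** *Let $P$ have an everywhere positive density. The inequality $K>K_0$ holds for every non-crisp Low/Medium/High partition and every $\rho\in(0,1)$ if and only if $\alpha\le e^{-2}$. The "if" part holds for every $P$.*

*Proof.* Sufficiency follows from Proposition 1 and Theorem 2. If $\alpha>e^{-2}$, then $q_0=-2\log\alpha<4$, so $\Delta<0$ for small $\rho$. Take three crisp intervals and replace each cut by a linear transition of small width, as in the family $\mu^{(s)}$ of [1]. The spectrum is not flat, by Proposition 1. It tends to $(1,1)$ as the width tends to zero, by dominated convergence. Theorem 4(a) then gives $K<K_0$. □

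If $\alpha>e^{-3/2}$, then $q_0<3$. For each $\rho$, sufficiently narrow transitions then lower stability.

## 5 Discussion

Fuzziness changes both the size and the shape of the spectrum. The size is the chance level studied in [1], and it has no influence on a ranking of noise features. The shape does have an influence, whose direction depends on how many features are kept.

In the noise regime, all but a vanishing fraction of the selected features are irrelevant under every partition. A higher Kuncheva index for a fuzzy score therefore does not by itself show a better ranking. Theorem 1 supplies the noise baseline with which the index of each partition can be compared. The benchmarks in [1] have at most 60 features and keep about a quarter of them or more, so our results neither explain nor contradict the gains reported there.

*Limitations.* First, the results are asymptotic, and they assume independent noise features with a common law and a fixed partition. Second, they cover fuzzy mutual information but not the $L_1$ score of [1], whose limit is not a quadratic form. Third, the comparison theorems give the sign of the effect, and we have not measured its size in finite samples. Fourth, sharpness is proved only for three terms. The best threshold valid for all $T$ lies between $e^{-3}$ and $e^{-2}$, and we do not know whether it equals $e^{-2}$.

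## 6 Conclusion

Fuzzy mutual information can stabilise feature selection when there is nothing to find. In the noise regime, every non-crisp Low/Medium/High partition does so at every partial overlap precisely when the selected fraction is at most $e^{-2}$. For any number of terms, crisp partitions minimise stability when that fraction is at most $e^{-3}$. Finding the exact threshold for four or more terms is a natural next step.

## A Proofs of the propositions and lemmas

*Proof of Proposition 1.* Let $v=(\sqrt{m_t})_t$. Then $\Sigma v=0$, and $\Sigma+vv^\top$ has entries $\mathrm E[\mu_t\mu_u]/\sqrt{m_tm_u}$. For a crisp partition this matrix is the identity. For a flat spectrum it is $\lambda_1\mathrm{Id}+(1-\lambda_1)vv^\top$, so a zero off-diagonal entry forces $\lambda_1=1$. Then $\mathrm E\mu_t^2=\mathrm E\mu_t$ for all $t$, and the partition is crisp. □

*Proof of Proposition 2.* For a noise feature, let $D$ be the difference between the two class averages of $(\mu_t(X))_t$ in the first subsample, and let $D'$ be that in the second. Put $h=1/n_0+1/n_1$. A second-order Taylor expansion, as in [1, Theorem 3(b)], gives
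$$2N\hat I=h^{-1}\sum_tD_t^2/m_t+o_p(1).$$
The vectors $(D_t/\sqrt{hm_t})_t$ and $(D'_t/\sqrt{hm_t})_t$ each have covariance $\Sigma$, and their cross-covariance tends to $\rho\Sigma$. By the central limit theorem, the two values of $2N\hat I$ converge jointly in law to $(Q,Q')$.

Fix a small $\eta>0$. By Chebyshev's inequality, the proportions of features with $2N\hat I>q\pm\eta$ converge in probability to $\Pr(Q>q\pm\eta)$. These limits lie strictly on either side of $\alpha$. With probability tending to one, each selected set therefore contains all features above $q+\eta$ and none below $q-\eta$. The proportion exceeding $q\pm\eta$ in both subsamples converges likewise to $\Pr(\min\{Q,Q'\}>q\pm\eta)$. Letting $\eta\to0$ gives $r/p\to J$. □

*Proof of Lemma 1.* Put $b_i=1/(2\ell_i)$ and $b_*=\min_ib_i$. The function $\Lambda(s)=\log\mathrm Ee^{sR}-xs$ extends to $\mathbb C\setminus[b_*,\infty)$ as
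$$\Lambda(s)=\int\Big(\frac1{b-s}-\frac1b\Big)\nu(db)-xs,\qquad\nu=\frac12\sum_i\big(\mathbf 1\{b>b_i\}\,db+a_i^2b_i\,\delta_{b_i}\big).$$
For $s=\xi+iy$ we have $\operatorname{Im}\Lambda=y\,(m(\xi,y)-x)$, where $m(\xi,y)=\int|b-s|^{-2}\nu(db)$.

The function $m(\xi,0)$ increases from $\mathrm ER$ to $\infty$ on $[0,b_*)$ and is infinite for $\xi\ge b_*$. Since $x\ge\mathrm ER$, it equals $x$ at some $\xi_0\in[0,b_*)$. Also, $m$ decreases strictly to $0$ as $y\to\infty$, uniformly in $\xi$. So for each $\xi>\xi_0$ there is a unique $y(\xi)>0$ with $m=x$, and $y(\xi)$ is smooth and bounded. Its graph $\Gamma$ leaves the real axis at $\xi_0$, where $\Lambda'=0$ and $\Lambda''>0$.

On $\Gamma$, the function $\varphi(\xi)=\Lambda(\xi+iy(\xi))$ is real, and
$$\operatorname{Re}\Lambda'=\int\big(\operatorname{Re}(b-s)^{-2}-|b-s|^{-2}\big)\nu(db)<0.$$
Taking real parts in $1+iy'=\varphi'/\Lambda'$ shows that $\varphi'<0$.

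For $\operatorname{Re}s\ge0$ and large $|s|$ we have $|se^{\Lambda(s)}|=O(|s|^{-3/2}e^{-x\operatorname{Re}s})$. We may therefore differentiate the inversion formula for the density $f_R$ on the line $\operatorname{Re}s=\xi_0$, and move the upper half of that line to $\Gamma$. Since $\operatorname{Im}(s\,ds)=d(\xi y)$, this gives
$$f_R'(x)=-\frac1\pi\operatorname{Im}\int_\Gamma se^{\Lambda(s)}ds=-\frac1\pi\int_\Gamma e^\varphi\,d(\xi y)=\frac1\pi\int_{\xi_0}^\infty\xi\,y(\xi)\,\varphi'(\xi)\,e^{\varphi(\xi)}\,d\xi<0.\qquad\square$$

*Proof of Lemma 2.* First let $d=2$ and $c\ge2$. Polar coordinates give
$$\Pr(Q>c(\lambda_1+\lambda_2))=\mathrm Ee^{-c/(1+B)},\qquad B=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2}\cos\Theta,$$
with $\Theta$ uniform. The function $e^{-c/(1+t)}+e^{-c/(1-t)}$ is nondecreasing on $[0,1)$. Indeed, its derivative has the sign of $ct/(1-t^2)-\log\frac{1+t}{1-t}$, which has nonnegative Taylor coefficients. Since $B$ is symmetric, the probability is at least $e^{-c}$. Taking $c=2$ proves (a), and $c=3$ proves (b) for $d=2$.

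For $d\ge3$, put $x=\sum_j\lambda_j+2\lambda_1+2\lambda_2$. Let $g$ be the density of $Q$ plus an independent $\lambda_d\chi^2_2$. Laplace transforms show that $f=g+2\lambda_dg'$, and that the $\lambda_d$-derivative of the tail of $Q$ at a fixed threshold is $g$. As $x$ also depends on $\lambda_d$,
$$\frac{d}{d\lambda_d}\Pr(Q>x)=g(x)-f(x)=-2\lambda_dg'(x).$$
This is positive by Lemma 1, because $x$ exceeds the mean $\sum_j\lambda_j+2\lambda_d$ of $g$. Letting $\lambda_d\downarrow0$ and using induction on $d$ gives $\Pr(Q>x)\ge e^{-3}$. □

*Proof of Lemma 3.* Put
$$S=\sinh v,\quad\varepsilon=2(S-v),\quad z=\tfrac32-e^{-v},\quad\gamma=1-z/S,\quad B=\max\{1,e^{v-z}\}.$$
Then $C(v)=Be^{3-2\cosh v}$. With $x=(y-4)S/2\ge-S$, the claim becomes
$$e^{-\gamma x}\sinh(x+\varepsilon)\ge Bx.$$
This is strict at $x=0$, since $\varepsilon>0$. Below we use the inequality $\sinh(a+b)\ge e^b\sinh a$, valid for real $a$ and $b\ge0$.

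*Case $x=-w$ with $0<w\le S$.* We need $e^{\gamma w}\sinh(w-\varepsilon)/w\le B$, and may assume $w>\varepsilon$. The ratio $\sinh(w-\varepsilon)/\sinh w$ increases in $w$ and is less than $1$. The function $e^{\gamma w}\sinh w/w=\frac12\int_{-1}^1e^{(\gamma+t)w}dt$ is convex, so it is largest at $w=0$ or $w=S$. Hence
$$\frac{e^{\gamma w}\sinh(w-\varepsilon)}{w}\le\max\Big\{1,\ \frac{e^{S-z}\sinh(2v-S)}{S}\Big\}\le B,$$
because $\sinh(2v-S)\le e^{v-S}S$.

*Case $x>0$ and $\gamma\le0$.* Here $\cosh v\le\frac32$, so $v<1$ and $v+e^{-v}<\frac32$. Thus $B=1$ and the claim is immediate.

*Case $x>0$ and $\gamma>0$.* Here $\gamma<1$ and $\cosh v>\frac32$, so $z>1.1$. Jensen's inequality gives
$$\frac{\sinh x}{x}\ge\frac12\int_{2\gamma-1}^1e^{tx}dt\ge(1-\gamma)e^{\gamma x}.$$
It therefore suffices to show that $e^\varepsilon z/S\ge B$. Minimising over $v$ gives $S-2v\ge\sqrt3-2\log(2+\sqrt3)>-0.91$. From $S\le e^{S-1}$ we obtain $e^\varepsilon z/S\ge e^{S-2v+1}>1$. From $S\le e^v/2$ we obtain
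$$\frac{e^\varepsilon z}{S\,e^{v-z}}\ge2ze^{z+2(S-2v)}>2.2\,e^{-0.72}>1.\qquad\square$$

*Proof of Lemma 4.* The partial sums $W_j$ have independent increments, so $W_d,W_{d-1},\dots,W_1$ is a Markov chain. Put $b_i=1/(2\lambda_i)$, a nondecreasing sequence. Given $W_{j+1}=x$, the ratio $W_j/W_{j+1}$ has density on $(0,1)$ proportional to
$$\beta^{j/2-1}(1-\beta)^{-1/2}H(x\beta),\qquad H(y)=\mathrm E\exp\Big(y\sum_{i\le j}(b_{j+1}-b_i)D_i\Big),$$
where $(D_1,\dots,D_j)$ is Dirichlet with all parameters $\frac12$.

The function $H$ has nonnegative Taylor coefficients, so $\log H(e^t)$ is convex in $t$. Hence $H(x'\beta)/H(x\beta)$ is nondecreasing in $\beta$ when $x'>x$. It follows that the ratio, and therefore $W_j$ itself, is stochastically nondecreasing in $x$.

Generate the chain from $W_d=q$ by conditional quantile functions. Every $W_j$ is then a nondecreasing function of independent uniform variables. Bounded nondecreasing functions of independent variables have nonnegative covariance [13], which proves the lemma. □
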